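# How Many Subgroups Can Be Audited? Tail Inflation in Violation Certification and Sensitivity Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood audits of algorithmic fairness are calibrated by a chi-squared limit and combined across subgroups by the Benjamini–Hochberg procedure. We determine how many subgroups such an audit can handle, and how it fails beyond that number. For every finite-variance metric and all $x=o(\sqrt n)$, the tail of the constrained empirical likelihood statistic at $x^2$ exceeds its nominal value by the exponential of a stop-loss transform of the metric's lower tail. Skewness and the upper tail do not enter. This gives the limiting false flagging rate. For $K$ normal groups of size $n$, it jumps from the nominal level to one at $\log K=n/(4\log n)$. Split screening procedures reflect the upper tail into the lower one. For exponential data they fail at $\log K=n/(2\log^2n)$, where certification remains valid. For smooth unbounded lower tails we also obtain the tail probability up to a factor $1+o(1)$. When $x$ is proportional to $\sqrt n$, the usual large deviation prefactor $n^{-1/2}$ is replaced by $n^{-\beta/(1+\beta)}$, with an explicit $\beta<1$.

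*AMS class:* 62G10 (Primary), 60F10, 62J15 (Secondary)

## 1 Introduction

Audits of deployed prediction rules increasingly examine intersectional subgroups, because a rule that is fair on average may be unfair within them (Cherian and Candès, 2024). Finer subgroups are both smaller and more numerous. With $K$ subgroups, a flag may rest on a $p$-value of order $1/K$. Its reliability then depends on the relative error of the calibration far in the tail, which a limit in distribution does not control.

Building on Owen (1988) and Tang et al. (2026a), Tang et al. (2026b) propose constrained empirical likelihood (CEL) for certifying that a disparity exceeds a tolerance. For screening they propose split empirical likelihood (SEL) and an adjusted version (ASEL). They combine CEL with the Benjamini–Hochberg (BH) procedure and obtain asymptotic control of the false flagging rate (FFR) for a bounded number of disjoint groups.

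Their Table 1 contains a pattern that this theory does not explain. With 26 exponential groups and nominal level $0.05$, CEL-BH has FFR $0.05$ at the tolerance boundary despite the skewness. SEL-BH has FFR between $0.25$ and $0.40$ at interior null points, although its limit there is exactly $\chi_1^2$. We therefore ask: which feature of the metric limits the number of subgroups that each procedure can audit?

The analogous question has been studied for Student's statistic (Fan et al., 2007). Liu and Shao (2014) show that normal calibration supports BH for $\log K=o(n^{1/3})$, and that skewness causes a phase transition at that order. Their bootstrap calibrations reach $\log K=o(n^{1/2})$. Liu et al. (2026) obtain sharp relative errors for Hotelling's statistic in the range $x=o(n^{1/6})$.

For empirical likelihood, Bartlett correction concerns absolute error (DiCiccio et al., 1991). Otsu (2011), Kitamura et al. (2012) and Chang et al. (2013) give exponential rates or bounds, and Kitamura et al. show that the rate of the Type I error cannot be controlled over unrestricted distributions. For nonnegative data and a restricted multiplier, Ming et al. (2026) and Zhu and Duchi (2026) prove the finite-sample tail bound $e^{-x^2/2}$, which exceeds the nominal tail by a factor of order $x$. None of these results determines the ratio of the true to the nominal empirical likelihood tail.

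Our contributions are threefold. First, we determine this ratio for every finite-variance law throughout the range $x=o(\sqrt n)$, including where it diverges. Second, under a smoothness condition, we find the exact asymptotics of the tail in this range and at small multiples of $\sqrt n$, where a stable law changes the prefactor of Bahadur and Ranga Rao (1960). Third, we derive the limiting FFR and sharp breakdown points for certification and screening.

The proofs use three established ideas: the dual likelihood of Mykland (1995), Rice-type crossing formulas as used for testing by Davies (1977), and exponential tilting. The min–max form of our exponent parallels that of Shao (1997) for self-normalized sums. The effects found here arise from the singularity of $\log(1+\lambda z)$ at $z=-1/\lambda$.

Section 2 introduces the setting. Section 3 states the results, and Section 4 concludes. Proofs are collected in the Supplementary Material.

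**Notation.** We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Also $y_+=\max(y,0)$, $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$, and $\log y=-\infty$ for $y\le0$. The symbol $\sim$ means that the ratio tends to one. Positive constants $c,C$ may change between lines.

## 2 Preliminaries

Let $M$ be a performance metric and $\theta_P$ a reference value. The disparity of group $G$ is $\epsilon_G=\mathbb E[M\mid G]-\theta_P$. Given a tolerance $\epsilon_0$, the audit tests
$$H_0:0\le\epsilon_G\le\epsilon_0\quad\text{versus}\quad H_1:\epsilon_G>\epsilon_0 .$$
We condition on group membership, and $n$ denotes the size of a single group. The CEL statistic equals the empirical log-likelihood ratio at $\epsilon_0$ when the estimated disparity exceeds $\epsilon_0$, and zero otherwise. Its dual form is
$$T_c=2\sup_{\lambda\ge0}\sum_{i=1}^n\log\{1+\lambda(M_i-\theta_P-\epsilon_0)\}.\tag{1}$$
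Its $p$-value is $\bar\Phi(\sqrt{T_c})$ if $T_c>0$, and $1$ otherwise.

Write $M_i=\theta_P+\epsilon_G+\sigma Z_i$, where $\sigma>0$ and $Z_i$ has a law $F$ with mean zero and variance one. The statistic (1) is nondecreasing in every $M_i$. For a given $F$, the boundary $\epsilon_G=\epsilon_0$ is therefore least favorable at every sample size.

**Definition 1.** Let $\psi_F(\lambda)=\mathbb E(-1-\lambda Z)_+$. The *inflation exponent* is
$$\Psi_{n,F}(x)=n\,\psi_F(x/\sqrt n)=x\sqrt n\int_{\sqrt n/x}^\infty\mathbb P(Z<-y)\,dy .$$

We drop the subscripts when they are clear. Since $\Psi$ is convex and vanishes at zero, and $(y-1)_+\le y^2\mathbf 1\{y>1\}$,
$$c\,\Psi(x)\le\Psi(cx)\quad(c\ge1),\qquad \Psi(x)\le x^2\,\mathbb E[Z^2;Z<-\sqrt n/x].\tag{2}$$

We use the following conditions.

- **(C1)** The groups are disjoint and $\theta_P$ is known. Observations are independent, and identically distributed within each group.
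- **(C2)** The standardized laws belong to a class $\mathcal F$ with $\sup_{F\in\mathcal F}\mathbb E[Z^2;|Z|>A]\to0$ as $A\to\infty$.
- **(C3)** The law $F$ is fixed. On some half-line $(-\infty,-z_0]$ it has a positive $C^2$ density $f$, with $|z|^{3+k}f^{(k)}(z)\to0$ as $z\to-\infty$ for $k=0,1,2$.

**Remark 1.** Condition (C2) holds for any single law of finite variance, and under the $(2+\delta)$-moment condition of Tang et al. (2026b). Condition (C3) is needed only for Theorem 2. It covers the normal and Laplace laws, and Student laws with more than two degrees of freedom.

## 3 Tolerance-based auditing of many subgroups

Section 3.1 describes the far tail of $T_c$ in one group. Sections 3.2 and 3.3 apply this description to certification and screening.

### 3.1 Tail inflation at the tolerance boundary

We first compare the probability of a false violation declaration with its nominal value.

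**Theorem 1.** *Assume (C1)–(C2) and $\epsilon_G=\epsilon_0$. For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ such that*
$$(1-\eta)\,e^{\Psi((1-\eta)x)}\le\frac{\mathbb P(T_c>x^2)}{\bar\Phi(x)}\le(1+\eta)\,e^{\Psi((1+\eta)x)}$$
*for all $n\ge n_0$, $F\in\mathcal F$ and $0\le x\le c\sqrt n$.*

Thus CEL is never asymptotically conservative at the boundary when $x=o(\sqrt n)$. Its error comes from the tail opposite to the adverse direction. A sample that misses the rare values below $-\sqrt n/x$ has an inflated mean, and nothing in that sample reveals the omission.

When $\Psi$ is large, the factors $1\pm\eta$ inside it leave the probability undetermined on a relative scale. To remove them, let $a=x/\sqrt n$ and define
$$\kappa(\lambda,\beta)=\log\mathbb E(1+\lambda Z)_+^\beta,\qquad I=\min_{2a/3\le\lambda\le3a/2}\ \max_{1/2\le\beta\le7/4}\Big\{\frac{\beta a^2}2-\kappa(\lambda,\beta)\Big\}.\tag{3}$$

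**Theorem 2.** *Assume (C1), (C3) and $\epsilon_G=\epsilon_0$. There is $a_0>0$ such that, for $0<a\le a_0$, the optimum in (3) is attained at a unique pair $(\lambda_0,\beta_0)$, with $3/4<\beta_0<1$ and $I<a^2/2$. Put*
$$N=n\,\lambda_0^{-1}f(-1/\lambda_0)\,e^{-\kappa(\lambda_0,\beta_0)} .$$

*(a) If $x\to\infty$ and $x=o(\sqrt n)$, then*
$$\mathbb P(T_c>x^2)\sim\frac{B}{\sqrt{2\pi}\,x^2}\,e^{-nI},$$
*where $B$ is the unique root in $(x,\infty)$ of $B^2=x^2+N\int_1^Bz^{-\beta_0}dz$.*

*(b) If $a\in(0,a_0]$ is fixed and $\tau=1+\beta_0$, then*
$$\mathbb P(T_c>a^2n)\sim\frac{\{\Gamma(-\tau)N\}^{1/\tau}}{\Gamma(1/\tau)\,n\lambda_0\,|\det\nabla^2\kappa(\lambda_0,\beta_0)|^{1/2}}\;e^{-nI}.$$

In part (b), $N$ is proportional to $n$, so the prefactor has order $n^{-\beta_0/(1+\beta_0)}$. Even for normal data, both the exponential rate and the power of $n$ differ from those of the nominal tail. The reason is that, under the relevant tilted law, observations just above $-1/\lambda_0$ give the score of the dual likelihood an infinite variance.

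### 3.2 Simultaneous violation certification

Now consider $K$ groups with sizes $n_j$, standardized laws $F_j$ and disparities $\epsilon_j$. The BH procedure at level $q\in(0,1/2)$ flags the $k$ smallest $p$-values, where $k$ is the largest index with $p_{(k)}\le qk/K$ (Benjamini and Hochberg, 1995). The FFR is the expected proportion of flags that are false, with $0/0=0$. Define the average inflation
$$A_K(c)=\frac1K\sum_{j=1}^K\exp\Psi_{n_j,F_j}\big(c\sqrt{2\log K}\big).$$

**Theorem 3.** *Assume (C1)–(C2), $K\to\infty$ and $\log K=o(\min_jn_j)$. Fix $\eta\in(0,1)$. For all large $K$, CEL-BH satisfies:*

*(a) $\mathrm{FFR}\le(1+\eta)\,qA_K(1+\eta)$ for every configuration of disparities;*

*(b) $\mathrm{FFR}\ge\min\{1,\,qA_K(1-\eta)\}-\eta$ when every $\epsilon_j=\epsilon_0$.*

Asymptotically, the worst-case FFR is therefore the nominal level times the average inflation, capped at one. For identical groups this gives explicit breakdown points.

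**Corollary 1.** *In Theorem 3, let $n_j=n$, $F_j=F$ and $\epsilon_j=\epsilon_0$ for all $j$, with $F$ fixed.*

*(a) $\mathrm{FFR}\to q$ for every sequence with $K\to\infty$ and $\log K=o(n)$ if and only if $Z$ is bounded below.*

*(b) Suppose $-\log\mathbb P(Z<-y)\sim by^\nu$ with $b,\nu>0$, and put $k_n=\frac n2(b/\log n)^{2/\nu}$. Then $\mathrm{FFR}\to q$ if $\limsup(\log K)/k_n<1$, and $\mathrm{FFR}\to1$ if $\liminf(\log K)/k_n>1$.*

*(c) Suppose $\mathbb P(Z<-y)\sim by^{-\nu}$ with $b>0$, $\nu>2$, and $(\log K)/n^{1-2/\nu}\to c\in[0,\infty]$. Then*
$$\mathrm{FFR}\to\min\Big\{1,\ q\exp\Big(\frac{b\,(2c)^{\nu/2}}{\nu-1}\Big)\Big\}.$$

Part (a) covers every nonnegative loss of finite variance, however skewed. For normal data, part (b) gives $k_n=n/(4\log n)$. The standardized $t(3)$ law has $b=2/(3\pi)$, so its limit in part (c) is $\min\{1,q\exp((2c)^{3/2}/(3\pi))\}$.

**Remark 2.** A deterministic Bartlett factor $1+O(1/n)$ changes $x^2=o(n)$ by $o(1)$, so it does not move these breakdown points. Dividing $T_c$ by any fixed $1+\eta$ removes them. Indeed, Theorem 1 and (2) give
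$$\mathbb P\{T_c\ge(1+\eta)x^2\}\le(1+o(1))\,\bar\Phi(x)\,e^{-\eta x^2/2+o(x^2)}$$
for $0<x=o(\sqrt n)$. The proof of Theorem 3(a) then yields $\limsup\mathrm{FFR}\le q$.

### 3.3 Simultaneous sensitivity screening

SEL and ASEL divide a group of even size into $n/2$ pairs. Both statistics have the form
$$T_1+T_2\,\mathbf 1\{\text{the gate opens}\}.$$
Here $T_1$ is the two-sided empirical log-likelihood ratio for a zero mean of the paired differences, and $T_2\ge0$. At any gate level $\alpha_2\le1/2$, the gate can open only if the estimated disparity exceeds $\epsilon_0$. The screening $p$-value is the upper $\chi_1^2$ tail of the statistic. We use no other property of these procedures.

Let $F^s$ be the law of $(Z_1-Z_2)/\sqrt2$.

**Corollary 2.** *Assume (C1), with a common even size $n$, a common fixed law $F$, $K\to\infty$ and $\log K=o(n)$. Suppose all null hypotheses hold, and fix $\eta\in(0,1)$. For all large $K$, SEL-BH and ASEL-BH satisfy*
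$$\mathrm{FFR}\ge\min\big\{1,\ q\exp\Psi_{n/2,F^s}\big((1-\eta)\sqrt{2\log K}\big)\big\}-\eta .$$
*Suppose also that $\mathbb Ee^{cZ}<\infty$ for some $c>0$, and that $(\epsilon_0-\epsilon_j)/\sigma_j\ge\Delta$ for all $j$ and a fixed $\Delta>0$. Then*
$$\mathrm{FFR}\le(1+\eta)\,q\exp\Psi_{n/2,F^s}\big((1+\eta)\sqrt{2\log K}\big).$$

Differencing removes skewness, which does not affect Theorem 1, and copies the upper tail into the lower tail, which does. For example, it turns the exponential law into the Laplace law, for which $b=\sqrt2$ and $\nu=1$. Table 1 lists the consequences for the three simulation designs of Tang et al. (2026b). Its exponential row agrees qualitatively with the pattern described in the introduction.

**Table 1.** Value of $\log K$ at which FFR control breaks down.

| Design | CEL-BH, boundary nulls | SEL-BH and ASEL-BH, interior nulls |
|---|---|---|
| Normal | $n/(4\log n)$ | $n/(8\log n)$ |
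| $t(3)$ | order $n^{1/3}$ | at most order $n^{1/3}$ |
| Exponential | none when $\log K=o(n)$ | $n/(2\log^2n)$ |

## 4 Conclusion

The number of subgroups that CEL can certify is governed by a single transform of the metric's lower tail. The same transform, applied to the symmetrized metric, limits split screening. It determines both where calibration fails and the FFR at that point.

Two limitations remain. First, we assume disjoint groups and a known reference, and the results are asymptotic. They do not supply numerical corrections for small groups. Second, the exact asymptotics of Theorem 2 require (C3), and part (b) is proved only for sufficiently small $a$.

## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

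Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. *Ann. Statist.* 41, 2123–2148.

Cherian, J. J. and Candès, E. J. (2024). Statistical inference for fairness auditing. *J. Mach. Learn. Res.* 25(149), 1–49.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

Kitamura, Y., Santos, A. and Shaikh, A. M. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 80, 413–423.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

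Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.

Otsu, T. (2011). Moderate deviations of generalized method of moments and empirical likelihood estimators. Cowles Foundation Discussion Paper 1785.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* 25, 285–328.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley.

Tang, J., Xie, C., Zeng, X. and Zhu, L. (2026a). Empirical likelihood-based fairness auditing: distribution-free certification and flagging. arXiv:2601.20269.

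Tang, J., Xie, C. and Zhu, L. (2026b). Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

---

# Supplementary Material

## A Technical proofs

Put $t=x^2/2$ and $a=x/\sqrt n$. For $\lambda>0$ write $u=\lambda Z$, $u_i=\lambda Z_i$ and $\Lambda=\Lambda(\lambda)=\sum_i\log(1+u_i)$. At the tolerance boundary, $T_c=2\sup_\lambda\Lambda$. Where $\Lambda$ is finite, define
$$S=\lambda\Lambda'(\lambda)=\sum_i\frac{u_i}{1+u_i},\qquad D=\Lambda-S=\sum_id(u_i),\qquad d(u)=\log(1+u)-\frac u{1+u}\ge0 .$$
Throughout, $J\subset[t-1,t+1]$ is an interval of length $h\le1$.

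Call a function $g$ *negligible* if $|g(u)|\le Cu^2\min(1,|u|)$. For such $g$, (C2) gives $\mathbb E|g(\lambda Z)|=o(\lambda^2)$ as $\lambda\to0$, uniformly over $\mathcal F$. Products containing the factor $(1+u)_+$ are taken to be zero for $u\le-1$.

### A.1 Related lemmas

We use four published results.

- **Nonuniform Berry–Esseen bound** (Nagaev; see Petrov, 1975, Chapter V). Let a sum of $n$ i.i.d. variables $Y_i$ have mean $m$ and variance $s^2$, and put $\gamma=n\mathbb E|Y_1-\mathbb EY_1|^3/s^2$. Then
$$\Big|\mathbb P\Big(\sum Y_i\le m+sy\Big)-\Phi(y)\Big|\le\frac{C\gamma}{s(1+|y|)^3}.$$
- **Uniform Edgeworth expansion** (Osipov; see Petrov, 1975, Chapter VI). Consider a family of laws with variances bounded below and fourth moments bounded above. Suppose the moduli of their characteristic functions are uniformly bounded away from one outside every neighborhood of zero. Then the standardized sum has distribution function $\Phi(y)+k_3(1-y^2)\phi(y)/(6\sqrt n)+O(1/n)$, uniformly over $y$ and the family, where $k_3$ is the skewness.
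- **Moment inequality** (von Bahr and Esseen, 1965). Independent centered variables satisfy $\mathbb E|\sum Y_i|^{3/2}\le2\sum\mathbb E|Y_i|^{3/2}$.
- **Ballot theorem** (Takács, 1967). Partial sums $\Pi_k$ of i.i.d. nonnegative integer variables satisfy $\mathbb P(\Pi_k<k\text{ for }1\le k\le r)=\mathbb E(1-\Pi_r/r)_+$.

The first lemma reduces the supremum over $\lambda$ to expectations at single values of $\lambda$.

**Lemma 1.** *Assume (C2) and fix $\delta\in(0,1/2]$. For all sufficiently small $a$ and sufficiently large $x$, uniformly over $\mathcal F$,*
$$0\le\int_J\mathbb P(T_c>2y)\,dy-\int_{2a/3}^{(1+\delta)a}\mathbb E[S_+;\Lambda\in J]\,\frac{d\lambda}\lambda\le e^{-1.1t}.$$

**Proof.** Let $b=(1+\delta)a$. The function $\Lambda$ starts at zero and is smooth and concave where finite. Substituting $y=\Lambda(\lambda)$ on the interval where it increases gives
$$\int_J\mathbf 1\Big\{\sup_{\lambda\le b}\Lambda>y\Big\}\,dy=\int_0^bS_+\mathbf 1\{\Lambda\in J\}\,\frac{d\lambda}\lambda .$$
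After taking expectations, two nonnegative errors remain to be bounded.

The first comes from $\lambda<2a/3$. The product $\prod_i(1+u_i)$ has mean one and variance $(1+\lambda^2)^n-1\le n\lambda^2e^{n\lambda^2}$. Since $S\le\Lambda$, Chebyshev's inequality bounds this error by
$$(t+1)\int_0^{2a/3}\frac{n\lambda e^{n\lambda^2}}{(e^{t-1}-1)^2}\,d\lambda\le Ct\,e^{-10t/9}.$$

The second comes from the event $\sup_{\lambda\le b}\Lambda\le y<\sup_\lambda\Lambda$. On this event $\Lambda(b)$ is finite and $S(b)>0$, so $D(b)\le t+1$. Choose $A$ with $\mathbb E[Z^2;|Z|\le A]\ge(1+\delta)^{-1/2}$ throughout $\mathcal F$. Because $d(u)\sim u^2/2$ at zero, for small $a$ we have
$$D(b)\ge(1+\delta)^{3/2}\,t\cdot\frac1n\sum_iZ_i^2\mathbf 1\{|Z_i|\le A\}.$$
For large $t$, the event therefore forces the last average to be at most $(1+\delta)^{-1}$. By Hoeffding's inequality its probability is at most $e^{-cn}$, which is at most $e^{-2t}$ for small $a$. ∎

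The second lemma controls expectations on the event $\Lambda\in J$.

**Lemma 2.** *Let $(Y_i,R_i)$, $i\le n$, be i.i.d., with $n\ge2$ and $\mathbb ER_1=0$. Define $m,s,\gamma$ as in the Berry–Esseen bound, and suppose $s\ge1$. Put $Y=\sum Y_i$, $R=\sum R_i$ and $w=(t-m)/s$. Then*

*(a) $|s\,\mathbb P(Y\in J)-h\phi(w)|\le C(\gamma+1/s)(1+|w|)^{-3}$;*

*(b) $\mathbb E[|R|;Y\in J]\le C(1+\gamma)\,s^{-1}(\operatorname{Var}R)^{1/2}(1+|w|)^{-3/2}$.*

**Proof.** For (a), apply the Berry–Esseen bound at both endpoints of $J$. After standardization they lie within $1/s$ of $w$, where $|\phi'|\le C(1+|w|)^{-3}$.

For (b), split the sample into two blocks of at least $n/3$ observations each, and write $R=R'+R''$ accordingly. Given either block, the Berry–Esseen bound for the other shows that $Y\in J$ has conditional probability at most $C(1+\gamma)/s$. Since $R^2\le2R'^2+2R''^2$,
$$\mathbb E[R^2;Y\in J]\le C(1+\gamma)\,s^{-1}\operatorname{Var}R .$$
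Now use the Cauchy–Schwarz inequality and (a). ∎

For the last lemma, let $I_a(\lambda)$ be the inner maximum in (3), attained at $\beta(\lambda)$. Subscripts on $\kappa$ denote partial derivatives.

**Lemma 3.** *Assume (C3). As $a\to0$, for $v\in[2/3,3/2]$ and $\beta\in[1/2,7/4]$,*
$$\frac{\kappa(av,\beta)}{a^2}\to\frac{v^2\beta(\beta-1)}2,\qquad\frac{I_a(av)}{a^2}\to\frac{(v+1/v)^2}8\qquad\text{in }C^2,$$
*and $\beta(av)\to(1+v^{-2})/2$ in $C^1$. For small $a$ we have $I_a''\ge1/5$ and*
$$I_a'=-\kappa_\lambda,\qquad I_a''\,\kappa_{\beta\beta}=|\det\nabla^2\kappa|\qquad\text{at }(\lambda,\beta(\lambda)).$$
*Moreover, $(\lambda_0,\beta_0)$ is unique and interior, $\beta_0<1$ and $I<a^2/2$. As $a\to0$, $\lambda_0\sim a$ and $\beta_0\to1$.*

**Proof.** We have $e^\kappa-1=\mathbb EG_\beta(u)$, where $G_\beta(u)=(1+u)_+^\beta-1-\beta u$. Take a smooth cutoff $\chi$ supported in $[-3/2,-1/2]$ and equal to one near $-1$. For $j+k\le2$, the function
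$$(u\partial_u)^j\partial_\beta^k\{(1-\chi)G_\beta-\beta(\beta-1)u^2/2\}$$
is negligible, uniformly in $\beta$. The remaining part of $\mathbb EG_\beta$ is $\int\chi(u)G_\beta(u)\lambda^{-1}f(u/\lambda)\,du$. By (C3), applying $(\lambda\partial_\lambda)^j\partial_\beta^k$ to this integral gives $o(\lambda^2)$. This proves the convergence of $\kappa$.

The limiting objective $\beta/2-v^2\beta(\beta-1)/2$ is strictly concave in $\beta$, with interior maximizer $(1+v^{-2})/2$. The implicit function theorem gives the other two limits, together with $I_a'=-\kappa_\lambda$ and $I_a''=\kappa_{\lambda\beta}^2/\kappa_{\beta\beta}-\kappa_{\lambda\lambda}$. The function $(v+1/v)^2/8$ has second derivative above $1/4$ and is minimized at $v=1$. This gives the bound on $I_a''$, uniqueness, and the limits of $\lambda_0$ and $\beta_0$.

By absolute continuity and Fubini's theorem,
$$\lambda\kappa_\lambda=\beta e^{-\kappa}\,\mathbb E[u(1+u)^{\beta-1};u>-1].\tag{A.1}$$
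For $\beta\ge1$ this expectation is at least $\mathbb E[u;u>-1]$, which is positive because $Z$ is centered and unbounded below. Since $\kappa_\lambda=0$ at the optimum, $\beta_0<1$. Finally, some $\lambda_1$ has $\beta(\lambda_1)=1$, and $I\le I_a(\lambda_1)=a^2/2-\log\{1+\psi(\lambda_1)\}<a^2/2$. ∎

### A.2 Proofs of the theorems and corollaries in Section 3

**Proof of Theorem 1.** It suffices to prove the bounds eventually along arbitrary sequences with $n\to\infty$, $a\to0$ and $F=F_n\in\mathcal F$. We may assume that $x$ converges in $[0,\infty]$.

Suppose first that the limit is finite. By (C2), $\xi_n=n^{-1/2}\sum Z_i$ is asymptotically standard normal, $n^{-1}\sum Z_i^2\to1$ in probability, and $\max|Z_i|=o_p(\sqrt n)$. Thus $\Lambda(v/\sqrt n)=v\xi_n-v^2/2+o_p(1)$ uniformly on compact sets. Concavity gives $T_c=(\xi_n)_+^2+o_p(1)$, and $T_c>0$ exactly when $\xi_n>0$. Hence the ratio tends to one, while $\Psi(2x)\to0$ by (2).

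From now on $x\to\infty$.

*Step 1: change of measure.* Since $\mathbb Eu=0$, we have $\mathbb E(1+u)_+=1+\psi$, where $\psi=\psi(\lambda)$. Under $\mathbb P_\lambda$, let the $Z_i$ be i.i.d. with density $(1+u)_+/(1+\psi)$ relative to $F$. For $H\ge0$,
$$\mathbb E[H;\Lambda>-\infty]=(1+\psi)^n\,\mathbb E_\lambda[He^{-\Lambda}].\tag{A.2}$$
Let $m,s,\gamma$ refer to $Y_i=\log(1+u_i)$ under $\mathbb P_\lambda$. With $\rho(u)=(1+u)_+\log(1+u)-u$, we have $m=n\mathbb E\rho(u)/(1+\psi)$. The functions
$$(-1-u)_+,\quad\rho(u)-\frac{u^2}2,\quad(1+u)_+\log^2(1+u)-u^2,\quad(1+u)_+|\log(1+u)|^3$$
are negligible. Therefore, uniformly for $v=\lambda/a\in[1/2,2]$,
$$m\sim v^2t,\qquad s\sim vx,\qquad\gamma\to0 .\tag{A.3}$$

*Step 2: the lower bound.* By continuity, there is a $\lambda$ with $m=t$, and (A.3) gives $v\to1$. The Berry–Esseen error for $\Lambda$ is $o(1/x)$, and $y\mapsto e^{-y}\mathbf 1\{y>0\}$ has total variation two. Hence
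$$\mathbb E_\lambda[e^{-(\Lambda-t)};\Lambda>t]=e^{s^2/2}\bar\Phi(s)+o(1/x)\sim\frac1{x\sqrt{2\pi}} .$$
By (A.2),
$$\mathbb P(T_c>x^2)\ge\mathbb P(\Lambda>t)\sim(1+\psi)^n\,\bar\Phi(x).$$
By (2), $n\log(1+\psi)\ge\Psi(vx)/(1+\psi)\ge\Psi((1-\eta)x)$ eventually. This proves the lower bound.

*Step 3: bounding the score.* Fix $h,\delta\in(0,1/2)$ and let $J=(t-h,t]$. Put $\Psi^+=\Psi((1+\delta)^3x)$, and consider $2/3\le v\le1+\delta$.

We discard the terms of $D$ near the singularity. Let $u_0=1/(1+\delta)$ and
$$\widetilde D=\sum_id(u_i)\mathbf 1\{u_i>-u_0\},\qquad R=\widetilde D-\mathbb E_\lambda\widetilde D .$$
The function $(1+u)d(u)^2\mathbf 1\{u>-u_0\}$ is negligible, so $\operatorname{Var}_\lambda R=o(x^2)$. Since $\log(1+u)\le0$ for $u\le-u_0$,
$$m-\mathbb E_\lambda\widetilde D\le\frac{n\,\mathbb E[u;u>-u_0]}{1+\psi}\le n\,\mathbb E[|u|;u\le-u_0]\le\frac{\Psi^+}\delta .$$
The last step uses $\delta|u|\le(1+\delta)^2|u|-1$ for $|u|\ge u_0$.

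On $\{\Lambda\in J\}$ we have $S\le t-\widetilde D$, and so $S_+\le(t-m)_++\Psi^+/\delta+|R|$. With $w=(t-m)/s$, Lemma 2 gives, uniformly in $v$,
$$\mathbb E_\lambda[S_+;\Lambda\in J]\le h\,w_+\phi(w)+\Big\{o(1)+\frac{C\Psi^+}{\delta x}\Big\}(1+|w|)^{-3/2}.$$
Put $z=(t-m)/x=ws/x$. By (A.3), $s/x$ is bounded away from zero and infinity. Both $v$ and $s/x$ tend to one uniformly for bounded $z$. Hence $(1+|z|)^{3/2}|v^{-2}w_+\phi(w)-z_+\phi(z)|\to0$ uniformly, and
$$v^{-2}\,\mathbb E_\lambda[S_+;\Lambda\in J]\le h\,z_+\phi(z)+\Big\{o(1)+\frac{C\Psi^+}{\delta x}\Big\}(1+|z|)^{-3/2}.\tag{A.4}$$

*Step 4: integration.* For every $Z$, the function $\rho(\lambda Z)$ is nondecreasing in $\lambda$. For $|Z|\le a^{-1/2}$, its derivative is $Z\log(1+\lambda Z)\ge(1-o(1))\lambda Z^2$. Also $\mathbb E\rho(u)\le\lambda^2$, and $\psi$ is $1$-Lipschitz. Thus, for $\lambda_1<\lambda_2$ in our range,
$$m(\lambda_2)-m(\lambda_1)\ge(1-o(1))\,n\frac{\lambda_2^2-\lambda_1^2}2-n\lambda_1^2(\lambda_2-\lambda_1)\ge(1-o(1))\,x^2\,\frac{v_2^2-v_1^2}2 .$$
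So $v^2/2$ is a Lipschitz function of $z$, with constant $(1+o(1))/x$. Since $d\lambda/\lambda=v^{-2}\,d(v^2/2)$, integrating (A.4) gives
$$\int_{2a/3}^{(1+\delta)a}\mathbb E_\lambda[S_+;\Lambda\in J]\,\frac{d\lambda}\lambda\le\frac1x\Big\{\frac h{\sqrt{2\pi}}+o(1)+\frac{C\Psi^+}{\delta x}\Big\}.$$
Now $h\,\mathbb P(T_c>x^2)\le\int_J\mathbb P(T_c>2y)\,dy$. Lemma 1, (A.2) and (2) therefore give
$$\frac{\mathbb P(T_c>x^2)}{\bar\Phi(x)}\le e^{h+\Psi^+}\Big\{1+o(1)+\frac{C\Psi^+}{h\delta x}\Big\}\le(1+o(1))\,e^h\,e^{\Psi((1+\delta)^4x)} .$$
Choosing $h$ and $\delta$ small proves the upper bound. ∎

**Proof of Theorem 2.** The preliminary assertions are in Lemma 3.

In case (a), the function $B\mapsto B^2-N\int_1^Bz^{-\beta_0}dz$ is convex, is below $x^2$ at $B=x$, and tends to infinity. So the root exists and is unique. In case (b), set $B=N^{1/\tau}$, so that $x=o(B)$. Condition (C3) gives $N=O(x^2)$, with $N=o(x^2)$ in case (a). Since $\beta_0>3/4$, in both cases $x\le B\le Cx^{8/7}$ eventually.

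*Step 1: tilting.* In this proof, $\mathbb P_\lambda$ gives each $Z_i$ the density $(1+u)_+^\beta e^{-\kappa(\lambda,\beta)}$ relative to $F$, with $\beta=\beta(\lambda)$. By Lemma 3 and (A.1),
$$\mathbb E_\lambda\Lambda=t,\qquad s^2=\operatorname{Var}_\lambda\Lambda=n\kappa_{\beta\beta}\asymp x^2,\qquad\mathbb E_\lambda S=-n\lambda I_a'(\lambda)/\beta .$$
The function $(1+u)_+^\beta|\log(1+u)|^3$ is negligible. So $\gamma$ is bounded, and tends to zero in case (a).

Fix $h$, and take $J=(t-h,t]$ or $J=(t,t+h]$. Then
$$\mathbb E[S_+;\Lambda\in J]=e^{-nI_a(\lambda)}\,\mathbb E_\lambda[e^{-\beta(\Lambda-t)}S_+;\Lambda\in J],\tag{A.5}$$
and the inner exponential lies between $e^{-2h}$ and $e^{2h}$.

Write $\lambda=\lambda_0+w\{nI_a''(\lambda_0)\}^{-1/2}$. By Lemma 3, $n\{I_a(\lambda)-I\}$ is at least $cw^2$, and tends to $w^2/2$ for fixed $w$. Also $|\mathbb E_\lambda S|\le Cx|w|$. In case (a), $\mathbb E_\lambda S/x\to-w$ for fixed $w$.

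Steps 2–4 hold uniformly for $|w|\le\log x$. In that range $|\beta-\beta_0|\le Cx^{-1}\log x$, so $B^{\beta-\beta_0}\to1$.

*Step 2: separating the singular terms.* Write $y=1+u$ and $y_i=1+u_i$. Let $y_0=1/2$ in case (a), and $y_0=1/\log n$ in case (b). Define
$$U_i=y_i^{-1}\mathbf 1\{y_i<y_0\},\qquad\bar U=B^{-1}\sum_i(U_i-\mathbb E_\lambda U_i).$$
Then
$$S=\mathbb E_\lambda S-B\bar U+(\Lambda-t)+R,\tag{A.6}$$
where $R$ is the centered sum of the variables $U_i-d(u_i)$. These variables equal $1-\log y_i$ when $y_i<y_0$. In case (a), the square of each, multiplied by $y_i^\beta$, is negligible, so $\operatorname{Var}_\lambda R=o(x^2)$. In case (b), $\operatorname{Var}_\lambda R\le Cn\log^2n$. In both cases $\operatorname{Var}_\lambda R=o(B^2)$, and Lemma 2 gives
$$\frac sB\,\mathbb E_\lambda\big[|\Lambda-t|+|R|;\Lambda\in J\big]\to0 .\tag{A.7}$$

*Step 3: the limit of $\bar U$.* On $(0,1/2)$, $n$ times the $\mathbb P_\lambda$-density of $y$ is $y^\beta N_\lambda(y)$, where
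$$N_\lambda(y)=n\lambda^{-1}e^{-\kappa}f\{(y-1)/\lambda\}.$$
Differentiating in $y$ and $\lambda$ and using (C3) gives
$$|N_\lambda(y)-N|\le\delta_a\,(x^2y+x\log x),\tag{A.8}$$
where $\delta_a$ is bounded and tends to zero with $a$.

In case (a), integrating against (A.8) gives
$$n\mathbb E_\lambda[U_1^2;U_1\le B]=(1+o(1))\,N\int_2^Bz^{-\beta_0}dz+o(x^2)=B^2-x^2+o(B^2),$$
$$n\mathbb E_\lambda\min\{(U_1/B)^3,(U_1/B)^{3/2}\}\le C(N+x\log x)B^{-1-\beta_0}+Cx^2B^{-11/4}.$$
The last bound tends to zero, because the definition of $B$ gives
$$NB^{1-\beta_0}=N+(1-\beta_0)(B^2-x^2)=o(B^2).$$
Also $n(\mathbb E_\lambda U_1)^2=O(x^4/n)=o(B^2)$. Pass to a subsequence on which $x/B\to r\in[0,1]$. The terms exceeding $B$ contribute $o_p(1)$ to $\bar U$, by the moment inequality. Lyapunov's theorem for the others shows that $\bar U$ converges in law to a centered normal variable $\zeta$ of variance $1-r^2$.

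In case (b), (A.8) shows that $n$ times the density of $U_1/B$ is $(1+o(1))z^{-2-\beta}$, uniformly for $z>1/(By_0)$. Since $By_0\to\infty$ and $n(\mathbb E_\lambda U_1)^2/B^2\to0$,
$$\log\mathbb E_\lambda e^{ip\bar U}\to\int_0^\infty(e^{ipz}-1-ipz)\,z^{-1-\tau}dz=\Gamma(-\tau)(-ip)^\tau .$$
So $\bar U$ converges in law to a centered stable variable $\zeta$. Put $r=0$ in this case.

In both cases $\bar U$ is bounded in $L^{3/2}$. Indeed, the terms at most $B$ contribute bounded variance, and the moment inequality handles the rest. Hence, for fixed $w$,
$$\mathbb E_\lambda(\mathbb E_\lambda S/B-\bar U)_+\to\mathbb E(-rw-\zeta)_+ .\tag{A.9}$$

*Step 4: conditioning on the singular terms.* Let $\mathcal H$ record the indices and values of the $y_i$ below $y_0$. Given $\mathcal H$, the other $n'$ observations are i.i.d. Since $\mathbb P_\lambda(y<y_0)\to0$, we have $n'/n\to1$ in probability and $\mathbb P_\lambda(n'<n/2)\le e^{-cn}$. Moreover,
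$$\operatorname{Var}_\lambda\mathbb E_\lambda[\Lambda\mid\mathcal H]\le Cn\,\mathbb E_\lambda[1+\log^2y;\,y<y_0]=o(s^2).$$
The conditional mean of $\Lambda$ is therefore $t+o_p(s)$. Its conditional variance is proportional to $n'$, and so equals $(1+o_p(1))s^2$.

It follows that $W=s\,\mathbb P_\lambda(\Lambda\in J\mid\mathcal H)$ tends to $h\phi(0)$ in probability. In case (a) this is Lemma 2(a), because $\gamma\to0$ also for the conditional law. In case (b) it follows from the uniform Edgeworth expansion. That expansion applies because the conditional laws of $\log y$ have bounded fourth moments and densities bounded below on $(-\log4,-\log2)$.

By Lemma 2(a), $W$ is bounded on $\{n'\ge n/2\}$, and $W\le s\le C\sqrt n$ always. Hence $W\to h\phi(0)$ in $L^3$. Since $\bar U$ is $\mathcal H$-measurable, (A.6), (A.7) and Hölder's inequality give
$$\frac sB\,\mathbb E_\lambda[S_+;\Lambda\in J]=h\phi(0)\,\mathbb E_\lambda(\mathbb E_\lambda S/B-\bar U)_++o(1+|w|)\le C(1+|w|).\tag{A.10}$$

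*Step 5: integration.* On $\{\Lambda\in J\}$ we have $S\le t+1$. The range $|w|>\log x$ therefore contributes at most $Cx^2e^{-nI-c\log^2x}$ to the integral below. On the remaining range, (A.9), (A.10) and dominated convergence apply. Using the determinant identity of Lemma 3, we obtain
$$\int_{2a/3}^{3a/2}e^{-nI_a(\lambda)}\,\mathbb E_\lambda[S_+;\Lambda\in J]\,\frac{d\lambda}\lambda\sim\frac{h\,\mu\,B\,e^{-nI}}{n\lambda_0|\det\nabla^2\kappa(\lambda_0,\beta_0)|^{1/2}},\tag{A.11}$$
where $\mu=\int\mathbb E(-rw-\zeta)_+\,\phi(w)\,dw$.

In case (a), $\mu=1/\sqrt{2\pi}$ for every $r$, so the choice of subsequence is immaterial. The denominator in (A.11) is asymptotic to $x^2$ by Lemma 3. In case (b),
$$\mu=\frac12\mathbb E|\zeta|=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb Ee^{ip\zeta}}{p^2}\,dp=\frac{\Gamma(-\tau)^{1/\tau}\sin(\pi/\tau)\,\Gamma(1-1/\tau)}\pi=\frac{\Gamma(-\tau)^{1/\tau}}{\Gamma(1/\tau)} .$$

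Finally, apply Lemma 1 with $\delta=1/2$. Its error is of smaller order than (A.11), since $nI<t$. By monotonicity, the integrals $\int_J\mathbb P(T_c>2y)\,dy$ for the two choices of $J$ bracket $h\,\mathbb P(T_c>x^2)$. Using (A.5) and (A.11), and then letting $h\downarrow0$, proves both parts. ∎

**Proof of Theorem 3.** Write $z_y=\bar\Phi^{-1}(y)$. For each fixed $k$, $z_{qk/K}\sim\sqrt{2\log K}$.

(a) By monotonicity of (1) and Theorem 1, taking left limits in $x$, every null $p$-value eventually satisfies
$$\mathbb P(p_j\le y)\le(1+\eta)\,y\,\exp\Psi_{n_j,F_j}\big((1+\eta)\sqrt{2\log K}\big),\qquad q/K\le y\le q .$$
Let $r_j$ be the number of flags after $p_j$ is replaced by zero. It is independent of $p_j$. Group $j$ is flagged exactly when $p_j\le qr_j/K$, and there are then $r_j$ flags. Thus
$$\mathrm{FFR}=\sum_{j\text{ null}}\mathbb E\big[r_j^{-1}\mathbf 1\{p_j\le qr_j/K\}\big].$$
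Conditioning on $r_j$ gives the bound.

(b) Here the FFR is the probability of at least one flag. Put
$$w_j=\frac qK\exp\Psi_{n_j,F_j}\big((1-\eta)\sqrt{2\log K}\big).$$
By (2), $\max_jw_j\le K^{-1+o(1)}$. Pass to a subsequence with $\sum_jw_j\to\mu\in[q,\infty]$. Fix an integer $r$ and $0<\mu'<\min(1,\mu)$, and let $w_j'=\mu'w_j/\sum_lw_l$. By Theorem 1, eventually
$$\mathbb P(p_j\le qk/K)\ge kw_j'\qquad\text{for all }j\text{ and all }k\le r .$$

Represent the $p_j$ as quantile transforms of independent uniform variables $V_j$. Then $V_j\le kw_j'$ implies $p_j\le qk/K$. The counts $\#\{j:V_j\le kw_j'\}$, $k\le r$, converge jointly to partial sums $\Pi_k$ of independent Poisson($\mu'$) variables. A flag occurs whenever the $k$th count is at least $k$. By the ballot theorem,
$$\liminf\mathrm{FFR}\ge1-\mathbb E(1-\Pi_r/r)_+ .$$
The right side tends to $\mu'$ as $r\to\infty$. Let $\mu'\uparrow\min(1,\mu)$. ∎

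**Proof of Corollary 1.** (a) If $Z$ is bounded below, $\psi$ vanishes near zero, and Theorem 3 gives $\mathrm{FFR}\to q$. Otherwise $\psi(\lambda)>0$ for every $\lambda>0$. Choose $\lambda_n\to0$ so slowly that $n\psi(\lambda_n/2)\to\infty$, and take $K=\lceil\exp(n\lambda_n^2/2)\rceil$. Then $K\to\infty$ by (2), $\log K=o(n)$, and Theorem 3(b) gives $\mathrm{FFR}\to1$.

(b) From $\psi(1/y)=y^{-1}\int_y^\infty\mathbb P(Z<-z)\,dz$ we get $\log\psi(1/y)\sim-by^\nu$. For fixed $c'>0$, it follows that
$$\log\Psi\big(c'\sqrt{2\log K}\big)=\Big\{1-(1+o(1))\Big(\frac{k_n}{c'^2\log K}\Big)^{\nu/2}\Big\}\log n .$$
For $c'$ near one, this tends to $-\infty$ in the first case and to $+\infty$ in the second. Apply Theorem 3.

(c) Here $\psi(\lambda)\sim b\lambda^\nu/(\nu-1)$, so $\Psi(c'\sqrt{2\log K})\to c'^\nu b(2c)^{\nu/2}/(\nu-1)$. Apply Theorem 3 and let $\eta\downarrow0$. ∎

**Proof of Corollary 2.** The statistic $T_1$ is the larger of the two one-sided statistics computed from the paired differences, and at most one of these is positive. By symmetry of $F^s$, the ratio $\mathbb P(T_1>x^2)/\{2\bar\Phi(x)\}$ satisfies Theorem 1 with $(n/2,F^s)$ in place of $(n,F)$. The proof of Theorem 3 therefore applies to the $p$-values $2\bar\Phi(\sqrt{T_1})$, with $z_y$ replaced by $z_{y/2}$.

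The SEL and ASEL $p$-values are no larger than these. Under the global null, decreasing the $p$-values can only increase the FFR, which proves the lower bound.

Under the additional assumptions, a gate can open only if the group mean of the $Z_i$ exceeds $\Delta$. By Chernoff's inequality, some gate opens with probability at most $Ke^{-c'n}\to0$. Outside this event both procedures coincide with BH applied to $T_1$, which proves the upper bound. ∎
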